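# THE OPTIMAL BALL OF CONVERGENCE OF NEWTON ITERATION UNDER COMBINED LIPSCHITZ-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We find the optimal radius of convergence of Newton iteration, over all real Banach spaces, for any finite combination of Lipschitz-type conditions on the derivative normalized at the zero, one of which must force continuity along rays. For a Lipschitz constant $L$ and a center-Lipschitz constant $L_0\le L$, valid on a large enough ball, the radius is $2(L+L_0)/(L_0(5L+L_0))$. This exceeds the known radius whenever $L_0<L$. For this class we also find the exact worst-case error at every step. A conjecture of Traub and Woźniakowski on twice-differentiable problems is shown to hold in $\ell_1^3$ and to fail in every uniformly convex space. For quadratic operators in Hilbert space their constant $1/3$ is raised to $7/20$.

## 1. INTRODUCTION

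Many papers estimate how far from a simple zero Newton iteration may be started. If the normalized derivative has Lipschitz constant $L=2A_2$, the main theorem of Traub and Woźniakowski [77] gives the optimal radius $1/(3A_2)=2/(3L)$; see also Rheinboldt [78]. A larger radius therefore requires more information about the operator. We ask exactly how much such information is worth, for convergence and for complexity.

Wang [00], Wang and Li [03], Huang [04] and Ferreira [09], [11] found optimal radii for single conditions of Hölder or majorant type. Argyros [04], [10] enlarged the radius by using two conditions at once. With a center-Lipschitz constant $L_0\le L$ his radius is $2/(2L_0+L)$, which is the best previous bound we know for this pair, apart from the bound $2/(5L_0)$ given by $L_0$ alone. We show that these bounds are not optimal when $L_0<L$, and we determine the optimal radius for every combination of conditions in the class defined in Section 2.

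We treat only the undamped iteration and conditions normalized at the zero. Optimality refers to real spaces unless complex ones are mentioned. Results of Traub and Woźniakowski are numbered as in their 1977 report.

Section 2 gives the optimal radius and then examines whether smoothness enlarges it. Under the two-constant condition it does so for every twice-differentiable problem in a uniformly convex space, provided the condition holds slightly beyond that radius. In $\ell_1^3$ even a quadratic operator attains the radius $2/(3L)$.

Section 3 deals with complexity for the two-constant class. We obtain the exact worst-case errors, the worst-case number of steps up to an additive constant, and the optimal radius of good complexity. We also settle Conjecture 3.2 of Traub and Woźniakowski.

## 2. CONVERGENCE OF NEWTON ITERATION

Let $X,Y$ be Banach spaces and let $F$ map $J=\{x\in X:\|x-\alpha\|<\Gamma\}$ into $Y$, where $0<\Gamma\le\infty$. Assume that $F$ is continuously differentiable, $F(\alpha)=0$, and $F'(\alpha)$ has a bounded inverse. Write

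$$N(x)=x-F'(x)^{-1}F(x),\qquad x_{i+1}=N(x_i),\qquad e_i=\|x_i-\alpha\|,$$

and put $E(x)=F'(\alpha)^{-1}F'(x)-I$. In proofs we replace $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$, so that $\alpha=0$, $Y=X$ and $F'(0)=I$.

By a *Lipschitz-type condition* we mean

$$\|E(x)-E(y)\|\le\omega(\|x-\alpha\|,\|y-\alpha\|,\|x-y\|),\qquad x,y\in J, \tag{2.1}$$

where $\omega(s,t,\delta)\in[0,\infty]$ is symmetric in $s,t$ and nondecreasing in $\delta$. The choices $L\delta$, $L\delta^p$ and $L_0(s+t)$ give the Lipschitz, Hölder and center-Lipschitz conditions. The choice $|\psi'(s)-\psi'(t)|$, imposed on rays from $\alpha$, gives the majorant conditions of Wang and Ferreira. Several conditions are combined by taking the minimum of their functions $\omega$. We assume that

$$\lim_{t\to s}\omega(s,t,|s-t|)=0\qquad\text{for every } s\in[0,\Gamma). \tag{2.2}$$

For a combination, it is enough that one member satisfies (2.2).

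The radius will be expressed through the distance

$$d(s,t)=\inf\sum_{j=1}^m\omega(t_{j-1},t_j,|t_j-t_{j-1}|), \tag{2.3}$$

where the infimum is over all finite chains $s=t_0,t_1,\dots,t_m=t$ in $[0,\Gamma)$. This function is symmetric and satisfies the triangle inequality. By (2.2), $d(s,s)=0$ and $d(s,t)\to0$ as $t\to s$. Since $[0,\Gamma)$ is connected, $d$ is finite and continuous. Define

$$\theta(r)=d(0,r)+\frac1r\int_0^r d(s,r)\,ds,\qquad 
\varphi(r)=\frac{\int_0^r d(s,r)\,ds}{1-d(0,r)}, \tag{2.4}$$

the latter when $d(0,r)<1$. The function $\theta$ is continuous and $\theta(0^+)=0$. Let $R$ be the smallest root of $\theta(r)=1$ in $(0,\Gamma)$, or $R=\Gamma$ if there is none.

**Theorem 2.1**

Assume (2.2), and let (2.1) hold whenever $x,y$ lie on a common ray from $\alpha$. If $e_0<R$, then Newton iteration is well defined, converges superlinearly to $\alpha$, and

$$e_{i+1}\le\varphi(e_i)<e_i\qquad\text{whenever } e_i>0. \tag{2.5}$$

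**Proof**

Let $\|u\|=1$. Adding the inequalities (2.1) along a chain gives

$$\|E(su)-E(tu)\|\le d(s,t).$$

Let $x=ru\in J$ with $d(0,r)<1$. Then $\|E(x)\|\le d(0,r)$, so $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/(1-d(0,r))$. Moreover

$$F'(x)N(x)=F'(x)x-F(x)=\int_0^r[E(ru)-E(su)]u\,ds. \tag{2.6}$$

Therefore

$$\|N(x)\|\le\varphi(\|x\|)\qquad\text{if } x\in J \text{ and } d(0,\|x\|)<1. \tag{2.7}$$

For $0<r<R$ we have $\theta(r)<1$, so $d(0,r)<1$ and $\varphi(r)<r$. This proves (2.5). The errors decrease to a limit $e<R$, and $e>0$ would give $e\le\varphi(e)<e$. Finally, $\varphi(r)/r\to0$ as $r\to0$. ■

The estimate is attained for every $\omega$ and every $r$.

**Theorem 2.2**

Assume (2.2). Let $0<r<\Gamma$ and $d(0,r)<1$. Define the odd function $g_r$ on $(-\Gamma,\Gamma)$ by

$$g_r(0)=0,\qquad g_r'(s)=1-d(0,r)+d(|s|,r). \tag{2.8}$$

Then $g_r$ satisfies (2.1) for all pairs of points, and its Newton map sends $\pm r$ to $\mp\varphi(r)$. If $R<\Gamma$, Newton iteration for $g_R$ cycles between $R$ and $-R$.

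If $\omega$ is nondecreasing in all three variables, such examples exist in every real Banach space $X\ne\{0\}$.

**Proof**

We have $g_r'(0)=1$ and

$$|g_r'(s)-g_r'(t)|\le d(|s|,|t|)\le\omega\big(|s|,|t|,\big||s|-|t|\big|\big)\le\omega(|s|,|t|,|s-t|).$$

Also $g_r'(r)=1-d(0,r)$ and $g_r(r)=rg_r'(r)+\int_0^rd(s,r)\,ds$. Hence $N(r)=-\varphi(r)$, and $N$ is odd.

Let $R<\Gamma$, so that $\theta(R)=1$. If $d(0,R)$ were $1$, the integral in (2.4) would be positive by continuity, giving $\theta(R)>1$. Thus $d(0,R)<1$ and $\varphi(R)=R$.

For the last assertion choose $u\in X$ and $\ell\in X^*$ with $\|u\|=\|\ell\|=\ell(u)=1$, and set

$$F(x)=x+\big(g_r(\ell x)-\ell x\big)u.$$

Then $\|E(x)-E(y)\|=|g_r'(\ell x)-g_r'(\ell y)|$, and (2.1) follows from the monotonicity of $\omega$. On the line through $u$ the iteration is that of $g_r$. ■

**Remark 2.1**

Identity (2.6) is standard, and the use of an odd function with a two-cycle comes from Traub and Woźniakowski. Distance functions as extremal Lipschitz functions go back to McShane [34]. Choosing the smaller of a direct bound and a bound through the center is a device of Argyros and his coauthors. Here the choice is made separately at each point of the ray and is closed under chains. This is what makes (2.8) satisfy all the conditions at once. ■

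**Definition 2.1**

The *optimal radius* $R_c$ of a class of problems is the largest $r\le\Gamma$ such that $e_0<r$ implies convergence to $\alpha$ for every problem in the class. ■

**Corollary 2.1**

Under (2.2), the class of all problems in real Banach spaces satisfying (2.1) has $R_c=R$. This holds whether (2.1) is required for all pairs or only on rays. ■

The principal special case is the two-constant condition

$$\|E(x)-E(y)\|\le L\|x-y\|,\qquad \|E(x)\|\le L_0\|x-\alpha\|,\qquad x,y\in J, \tag{2.9}$$

with $0<L_0\le L$. Put

$$a=\frac{L_0(3L-L_0)}{2(L+L_0)},\qquad \rho=\frac1{a+L_0}=\frac{2(L+L_0)}{L_0(5L+L_0)}. \tag{2.10}$$

**Corollary 2.2**

Under (2.9),

$$\varphi(r)=\frac{ar^2}{1-L_0r},$$

and $R_c=\min(\Gamma,\rho)$ in every real Banach space $X\neq\{0\}$.

**Proof**

Condition (2.9) is (2.1) with $\omega=\min\{L\delta,L_0(s+t)\}$. We claim that

$$d(s,t)=\min\{L|s-t|,\,L_0(s+t)\}. \tag{2.11}$$

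A chain of one link gives "$\le$". If every link of a chain is charged by the first term, the chain costs at least $L|s-t|$. Suppose instead that some link $(t',t'')$ is charged by the second term. Every link costs at least $L_0$ times its length, so the chain costs at least

$$L_0\big(|s-t'|+t'+t''+|t''-t|\big)\ge L_0(s+t).$$

This proves (2.11).

For $t=r\ge s$, the two terms of (2.11) agree at $s=r(L-L_0)/(L+L_0)$. Hence

$$\int_0^rd(s,r)\,ds=\Big(\frac L2-\frac{(L-L_0)^2}{2(L+L_0)}\Big)r^2=ar^2,\qquad \theta(r)=(a+L_0)r.$$

Now apply Theorems 2.1 and 2.2. ■

**Remark 2.2**

For $L_0=L$ we recover $\rho=2/(3L)$. Argyros's radius $2/(2L_0+L)$ corresponds to $L/2$ in place of $a$, and $2/(5L_0)$ corresponds to $3L_0/2$. Since

$$a=\frac L2-\frac{(L-L_0)^2}{2(L+L_0)}=\frac{3L_0}2-\frac{2L_0^2}{L+L_0},$$

$\rho$ exceeds both radii whenever $L_0<L$. At $L=3L_0$ it exceeds both by 25 percent. Since $\rho<1/L_0$, the constant $L$ is needed only within the ball of radius $1/L_0$, so the restricted-domain refinement (see Argyros and George [17]) is included.

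The same argument treats Hölder and center-Hölder constants $L\ge L_0$ of exponent $p\in(0,1]$, because every link then costs at least $L_0|t'^p-t''^p|$. For $\Gamma$ large enough it gives

$$R_c^{-p}=L_0+\int_0^1\min\{L(1-\tau)^p,\,L_0(1+\tau^p)\}\,d\tau. \qquad ■$$

**Remark 2.3**

A better choice of majorant does not recover the gain. Take $L_0=1$ and $L=3$, so that $\rho=1/2$, and let $g=g_{1/2}$. Then $g'(s)=1+s$ on $[0,\frac14]$ and $g'(s)=2-3s$ on $[\frac14,\frac12]$. The increments of any majorant $\psi'$ are at least the variation of $g'$. The criterion of Wang and Ferreira is

$$\psi'(r)-\psi'(0)+\frac1r\int_0^r(\psi'(r)-\psi'(s))\,ds<1,$$

and its left side is already at least $49/48$ at $r=3/8$. If $\psi'(r)-\psi'(0)$ is replaced by a separate center majorant, the left side is still at least $9/8$ at $r=1/2$. ■

Under (2.9), the function $g_\rho$ has no second derivative at its zero. In a uniformly convex space, such as a Hilbert space or $L^p$ with $1<p<\infty$, every extremal problem must share this defect.

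**Theorem 2.3**

Let $X$ be a real or complex uniformly convex space. Let (2.9) hold with $\Gamma\ge\rho$, and let $F'$ be Fréchet differentiable at $\alpha$. Then there is $\eta>0$, depending on $F$, such that

$$x_0,x_1\in J\ \text{ and }\ e_0<\rho+\eta\quad\text{imply}\quad e_2\le\rho-\eta. \tag{2.12}$$

If $\Gamma>\rho$, Newton iteration converges from every point of a ball of radius greater than $\rho$.

**Proof**

Regard $X$ as a real space. Uniform convexity means that $p_n-q_n\to0$ whenever $\|p_n\|,\|q_n\|\le1$ and $\|p_n+q_n\|\to2$. The function $\varphi$ is continuous and strictly increasing on $[0,1/L_0)$, and $\varphi(\rho)=\rho<1/L_0$. So by (2.7) both steps in (2.12) are defined for small $\eta$.

Put $h(s)=d(0,\rho)-d(s,\rho)$. By (2.11), for small $s$ we have $h(s)=-L_0s$ if $L_0<L$, and $h(s)=L_0s$ if $L_0=L$. Since $E$ is differentiable at $0$, we can fix $s\in(0,\rho)$ so small that

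$$|h(s)|=L_0s,\qquad \|E(su)+E(-su)\|\le L_0s\quad\text{for all } \|u\|=1. \tag{2.13}$$

Suppose that (2.12) fails for every small $\eta$. By (2.7) there is a sequence of triples $x$, $y=N(x)$, $z=N(y)$, with $x,y\in J$, whose three norms all tend to $\rho$. We suppress the index. Let $u,v,w$ be the unit vectors in the directions of $x,y,z$, and let $r=\|x\|$.

Choose $\ell\in X^*$ with $\|\ell\|=\ell(v)=1$. By (2.6),

$$\|y\|=-\|y\|\,\ell(E(x)v)+\int_0^r\ell\big([E(x)-E(\tau u)]u\big)\,d\tau.$$

The first term is at most $L_0r\|y\|$, and the integrand is at most $d(\tau,r)$. The resulting upper bound tends to $(L_0+a)\rho^2=\rho$, as does the left side. Hence both bounds are asymptotically exact. In particular, the function

$$\tau\mapsto d(\tau,r)-\ell\big([E(x)-E(\tau u)]u\big)$$

is nonnegative, is $2L$-Lipschitz on $[0,r]$, and has integral tending to zero. It therefore tends to zero uniformly. Using the first term and the values $\tau=0$ and $\tau=s$, we obtain

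$$\ell(E(x)v)\to-L_0\rho,\qquad \ell(E(x)u)\to L_0\rho,\qquad \ell(E(su)u)\to h(s).$$

Since $\|E(x)\|\le L_0r$, the first two limits give $\|u-v\|\to2$, so $u+v\to0$. The vector $E(su)u/h(s)$ has norm at most one, so the third limit and $\ell(v)=1$ give

$$E(su)u-h(s)v\to0.$$

The same argument for the second step gives $v+w\to0$ and $E(sv)v-h(s)w\to0$. Substituting $v=-u+o(1)$ and $w=u+o(1)$, we find

$$[E(su)+E(-su)]u=-2h(s)u+o(1).$$

This contradicts (2.13) and proves (2.12).

If $\Gamma>\rho$, choose $\rho'\in(\rho,\rho+\eta)$ with $\varphi(\rho')<\Gamma$. Then $e_0<\rho'$ implies $x_0,x_1\in J$, and Theorem 2.1 applies from $x_2$. ■

For quadratic operators in Hilbert space the gain can be made explicit. Let $F'(\alpha)^{-1}F(\alpha+x)=x+B(x,x)$ on all of $X$, with $B$ bounded, symmetric and bilinear. The functional $A_2$ of Traub and Woźniakowski is then $\|B\|$.

**Theorem 2.4**

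For a quadratic operator on a real or complex Hilbert space, Newton iteration converges to $\alpha$ whenever $A_2e_0\le7/20$. In the Euclidean plane, $7/20$ cannot be replaced by $(\sqrt3-1)/2\approx0.366$.

**Proof**

Regard $X$ as a real Hilbert space and scale so that $\|B\|=1$. Then $L=L_0=2$ and $\rho=1/3$. Let $r=\|x\|\le7/20$, $y=N(x)$ and $b=\|y\|$. By (2.7), $b\le49/120$, so $\sigma=49/120-b\ge0$. By Theorem 2.1 it suffices to assume $b\ge1/3$ and prove $\|N(y)\|<1/3$.

Put $u=-x/r$, $v=y/b$, $\Delta=\|u-v\|$ and $m=y-x=bv+ru$. The quadratic form

$$Q(p)=\|p\|^2-\langle v,B(p,p)\rangle$$

satisfies $0\le Q(p)\le2\|p\|^2$, so $\sqrt Q$ is a seminorm. The Newton equation can be written $y=B(m,m)-B(y,y)$. Take its inner product with $v$ and use $\|m\|^2=(r+b)^2-rb\Delta^2$. This gives

$$Q(m)+rb\Delta^2=D+b^2Q(v),\qquad D=r^2-(1-2r)b.$$

Since $(r+b)v=m-r(u-v)$, the triangle and Cauchy–Schwarz inequalities give

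$$(r+b)^2Q(v)\le\big(\sqrt{Q(m)}+\sqrt2\,r\Delta\big)^2\le\Big(1+\frac{2r}b\Big)\big(D+b^2Q(v)\big).$$

Thus $r^2Q(v)\le(1+2r/b)D$. Here $1+2r/b\le3.1$ and $D/r^2\le120\sigma/49$. For $\zeta=B(v,v)-v$ we conclude that

$$\|\zeta\|^2\le2Q(v)\le15.2\,\sigma. \tag{2.14}$$

Now $F'(y)N(y)=b^2(v+\zeta)$ and $F'(y)v=(1+2b)v+2b\zeta$. Therefore

$$N(y)=\frac{b^2}{1+2b}\big(v+F'(y)^{-1}\zeta\big).$$

Since $\|F'(y)^{-1}\|\le1/(1-2b)$, we have $\|N(y)\|<1/3$ provided that

$$\|\zeta\|<\chi(b):=\frac1{3b^2}+2b-\frac73.$$

The function $\chi$ is convex, with $\chi(2/5)=11/20$ and $\chi'(2/5)=-101/12$. Its tangent at $2/5$ gives $\chi(b)\ge0.47+8.4\sigma$. Finally, $(0.47+8.4\sigma)^2>15.7\,\sigma$ for all $\sigma\ge0$, so (2.14) yields $\|\zeta\|<\chi(b)$.

For the second assertion identify $\mathbb R^2$ with $\mathbb C$ and take $F(x)=x+\bar x^2$, for which $A_2=1$. The point $x_0=-(\sqrt3-1)/2$ is sent to $x_1=1/2$, where the derivative $p\mapsto p+\bar p$ is singular. ■

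We have not determined the best constant between these two values.

Without uniform convexity, even analyticity need not help. Let $\psi(t)=\sum_{j\ge2}\beta_jt^j$ have nonnegative coefficients and converge on $[0,\Gamma)$. Consider the operators given on $J$ by their Taylor series at $\alpha$, with

$$\|F'(\alpha)^{-1}F^{(j)}(\alpha)\|\le j!\,\beta_j,\qquad j\ge2. \tag{2.15}$$

Termwise estimation gives (2.1) on rays with $\omega=d=|\psi'(s)-\psi'(t)|$. Hence

$$\theta(r)=2\psi'(r)-\frac{\psi(r)}r,\qquad \varphi(r)=\frac{r\psi'(r)-\psi(r)}{1-\psi'(r)}.$$

Let $\ell_1^3$ be real or complex three-space with the norm $\sum|\xi_k|$ and unit vectors $v_k$, the indices being taken modulo 3.

**Theorem 2.5**

Suppose $R<\Gamma$. The operator on $\ell_1^3$ given by

$$F(x)=x+\sum_k\big(\psi(\xi_k)-\psi'(\xi_k)\,\xi_{k+1}\big)v_{k+1} \tag{2.16}$$

satisfies (2.15) with equality, and $N(rv_k)=\varphi(r)v_{k+1}$ for $0<r\le R$. Consequently the class (2.15) has $R_c=R$ over either field.

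**Proof**

The symmetric $j$-linear map $F^{(j)}(0)/j!$ takes the value $\beta_jv_{k+1}$ at $(v_k,\dots,v_k)$. It takes the value $-\beta_jv_{k+1}$ at the permutations of $(v_k,\dots,v_k,v_{k+1})$, and it vanishes at all other tuples of unit vectors. On $\ell_1$ the norm of a multilinear map is its largest norm on such tuples. This gives equality in (2.15).

At $x=rv_k$ the derivative is invertible, since $\|E(x)\|\le\psi'(r)<1$. Direct computation gives

$$F'(x)x-F(x)=\big(r\psi'(r)-\psi(r)\big)v_{k+1},\qquad F'(x)v_{k+1}=\big(1-\psi'(r)\big)v_{k+1}.$$

Hence $N(x)=\varphi(r)v_{k+1}$. The points $Rv_k$ form a cycle of length three. ■

**Remark 2.4**

For $\beta_j=K^{j-1}$ and $\Gamma=1/K$ we get $R_c=(5-\sqrt{17})/(4K)$. This is the class of Theorem 2.4 of Traub and Woźniakowski, who obtained about $1/(6K)$. Convergence in the larger ball is known from the theory of Smale [86]; see Wang [00] and Theorem 4.8 of Malajovich [12]. The earlier cycling examples known to us are odd extensions and are not analytic. Theorem 2.5 supplies an analytic one. ■

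## 3. COMPLEXITY OF NEWTON ITERATION

Let $0<\varepsilon<1$, and let $k$ be the least index with $e_k\le\varepsilon e_0$. If one step costs $c$, the complexity is $\mathrm{comp}=ck$. We write $\lg$ for $\log_2$. Assume (2.9) with $\Gamma\ge\rho$, and for $0<e_0<\rho$ define

$$f_0=e_0,\qquad f_{i+1}=\varphi(f_i)=\frac{af_i^2}{1-L_0f_i}. \tag{3.1}$$

Since $\varphi$ is increasing, $e_i\le f_i$ for all $i$. Let $k^*$ be the least index with $f_{k^*}\le\varepsilon e_0$. Put

$$\mu=2+L_0/a,$$

so that $8/3<\mu\le4$.

**Lemma 3.1**

If $e_0=(1-\delta)\rho$ with $0<\delta\le1/2$, and $0<\varepsilon\le1/2$, then

$$k^*=\frac{\lg(1/\delta)}{\lg\mu}+\lg\lg\frac1\varepsilon+O(1), \tag{3.2}$$

where the $O(1)$ term is bounded by an absolute constant.

**Proof**

Put $p_i=\rho/f_i$ and $y_i=p_i-1$. Then $\delta\le y_0\le2\delta\le1$, and (3.1) becomes

$$p_{i+1}=(\mu-1)p_i^2-(\mu-2)p_i,\qquad y_{i+1}=\mu y_i+(\mu-1)y_i^2.$$

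Let $m$ be the first index with $y_m\ge1$. Then $y_m\le7$. Since $y_{i+1}\ge\mu y_i$, we have $\sum_{i<m}y_i\le\mu/(\mu-1)$. Therefore

$$1\le\frac{y_m}{\mu^my_0}=\prod_{i<m}\Big(1+\frac{\mu-1}\mu y_i\Big)\le\exp(1),$$

and so $m=\lg(1/\delta)/\lg\mu+O(1)$.

Next, $p_i^2\le p_{i+1}\le3p_i^2$ and $2\le p_m\le8$. It follows that

$$2^{2^j}\le p_{m+j}\le24^{2^j},\qquad j\ge0.$$

The stopping condition is $p_k\ge p_0/\varepsilon$, and $2\le1/\varepsilon\le p_0/\varepsilon\le2/\varepsilon$. Hence $k^*\ge m$ and $k^*-m=\lg\lg(1/\varepsilon)+O(1)$. ■

For $L_0=L$ the coefficient of $\lg(1/\delta)$ is $1/2$. Lemma 3.2 of Traub and Woźniakowski places it between $1/4$ and $1$.

Theorem 2.2 shows only that a single step can be extremal, and a bound that is sharp for one step need not be sharp for several. Rubbens, Bousselmi, Hendrickx and Glineur [25] study this issue for univariate classes. In Banach spaces, one operator attains (3.1) at all steps and for all initial errors.

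**Theorem 3.1**

There is an operator on a real $\ell_1$ space, with an uncountable index set, that satisfies (2.9) everywhere and has the following property. For every $r\in(0,\rho)$, some $x_0$ with $e_0=r$ gives $e_i=f_i$ for all $i$. Thus the worst-case complexity under (2.9), over all real Banach spaces, is exactly $ck^*$.

**Proof**

The function $\varphi$ is a bijection of $S=(0,\rho)$ with $\varphi(r)<r$. Let $X=\ell_1(S)$, with unit vectors $v_r$ and coordinates $\xi_r$. With $d$ as in (2.11), put

$$h_r(s)=d(0,r)-d(|s|,r),\qquad H_r(s)=\int_0^sh_r(\tau)\,d\tau.$$

Each $h_r$ is $L$-Lipschitz on $\mathbb R$, and $|h_r(s)|\le L_0|s|$. Define

$$F(x)=x+\sum_{r\in S}\big(H_r(\xi_r)-L_0\,\xi_r\,\xi_{\varphi(r)}\big)v_{\varphi(r)}.$$

The sum converges absolutely. Termwise linearization with increment $p$ leaves a remainder of norm at most $(L/2+L_0)\|p\|^2$. So $F$ is Fréchet differentiable, with

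$$E(x)v_r=\big(h_r(\xi_r)-L_0\xi_{\varphi(r)}\big)v_{\varphi(r)}-L_0\,\xi_{\varphi^{-1}(r)}\,v_r.$$

The norm of an operator on $\ell_1(S)$ is the supremum of the norms of its columns, and the indices $r,\varphi(r),\varphi^{-1}(r)$ are distinct. Hence $\|E(x)\|\le L_0\|x\|$ and $\|E(x)-E(y)\|\le L\|x-y\|$.

At $x=rv_r$ we have

$$F'(x)x-F(x)=\big(rh_r(r)-H_r(r)\big)v_{\varphi(r)}=ar^2v_{\varphi(r)},\qquad F'(x)v_{\varphi(r)}=(1-L_0r)v_{\varphi(r)}.$$

Thus $N(rv_r)=\varphi(r)v_{\varphi(r)}$, and the result follows by induction. ■

Let $2A_2(r)$ be the Lipschitz constant of $E$ on the closed ball of radius $r$ about $\alpha$. Conjecture 3.2 of Traub and Woźniakowski asserts that, for some twice-differentiable problem, the complexity from distance $r$ tends to infinity as $A_2(r)r$ increases to $1/3$. The conjecture is true, but the geometry of the space matters.

**Theorem 3.2**

(i) On real or complex $\ell_1^3$, the quadratic operator

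$$F(x)=\big(\xi_0+\xi_2^2-2\xi_2\xi_0,\ \ \xi_1+\xi_0^2-2\xi_0\xi_1,\ \ \xi_2+\xi_1^2-2\xi_1\xi_2\big)$$

has $A_2\equiv1$ at its zero $\alpha=0$. For $x_0=((1-\delta)/3,0,0)$ and $0<\delta,\varepsilon\le1/2$,

$$\mathrm{comp}=c\Big(\frac12\lg\frac1\delta+\lg\lg\frac1\varepsilon+O(1)\Big).$$

(ii) Let $X$ be uniformly convex and let $F$ be twice Fréchet differentiable at $\alpha$. Suppose that $r^*=\sup\{r:A_2(r)r<1/3\}$ is positive and finite. Then, for each $\varepsilon$, the complexity is bounded on the ball $e_0<r^*$.

**Proof**

(i) This operator is (2.16) with $\psi(t)=t^2$. By Theorem 2.5 its errors satisfy (3.1) with $L=L_0=2$. Apply Lemma 3.1 with $\mu=4$.

(ii) Since $A_2$ is nondecreasing, $A_2(r)\le1/(3r^*)$ for $r<r^*$. So (2.9) holds with $L=L_0=2/(3r^*)$ and $\Gamma=\rho=r^*$. By Theorems 2.1 and 2.3, $e_2\le\min(e_0,\rho-\eta)$ throughout the ball. The ratio $\varphi(r)/r$ is increasing. Hence $e_k\le q^{k-2}e_0$ for $k\ge2$, where $q=\varphi(\rho-\eta)/(\rho-\eta)<1$ does not depend on $x_0$. ■

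It remains to find the ball in which the complexity is small. We use the criterion of Traub and Woźniakowski, rounded up to a whole number of steps.

**Definition 3.1**

The *optimal radius of good complexity* $R_g$ of a class is the largest $r$ such that $e_0\le r$ implies

$$\mathrm{comp}\le c\,\big\lceil\lg\big(1+\max(1,\lg(1/\varepsilon))\big)\big\rceil$$

for every problem in the class and every $\varepsilon\in(0,1)$. ■

**Theorem 3.3**

For the class (2.9) with $\Gamma\ge\rho$, in any real Banach space $X\ne\{0\}$,

$$R_g=\frac1{4L}+\frac1{4L_0}. \tag{3.3}$$

**Proof**

By (2.10), the right side of (3.3) equals $1/(2a+L_0)$, which is less than $\rho$. Suppose $e_0\le1/(2a+L_0)$, and put $C=a/(1-L_0e_0)$. Then $Ce_0\le1/2$ and $e_{i+1}\le Ce_i^2$. Hence $e_k\le2^{1-2^k}e_0$, which gives the required bound.

If $1/(2a+L_0)<r<\rho$, the example of Theorem 2.2 has $e_0=r$ and $e_1=\varphi(r)>r/2$. The criterion then fails for $\varepsilon=1/2$. ■

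Thus, for the class (2.9) in real Banach spaces, the optimal conditions for convergence and for good complexity are, respectively,

$$e_0<\frac{2(L+L_0)}{L_0(5L+L_0)}\qquad\text{and}\qquad e_0\le\frac{L+L_0}{4LL_0}.$$

For $L_0=L=2A_2$ they reduce to the conditions $A_2e_0<1/3$ and $A_2e_0\le1/4$ of Traub and Woźniakowski. For $L_0<L$ both balls are strictly larger than theirs and than those given by Argyros's error estimate.
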